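\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Sim}{\mathsf{Sim}}

\begin{document}

\title{A Short Hardness Proof for Tie-Breaking\\ in Robust Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Link prediction infers hidden ties from the visible part of a network, so an adversary who conceals edges can mislead it. Zhou, Michalak and Vorobeychik modeled the defense against this threat as a Stackelberg game. Their main theorem says that, for nine local similarity metrics, it is NP-hard to find the best response of the attacker that is most favorable to the defender. Their reduction from maximum cut is written out for one of the nine. We give a three-paragraph proof that covers all nine metrics and every strictly increasing loss at once. It takes a known encoding of vertex cover in a star and divides the pairs to be covered between the two players. It needs no theory of optimal attacks and never evaluates a nonzero similarity score.
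\end{abstract}

\begin{IEEEkeywords}
Link prediction, Stackelberg games, tie-breaking, NP-hardness
\end{IEEEkeywords}

\section{Introduction}

An analyst who studies a social network rarely sees all of it. A standard remedy is to guess that two people are linked when their observed neighborhoods are similar~\cite{liben}. People who want their relationship to stay secret can exploit this rule by concealing their ties to mutual acquaintances.

Zhou, Michalak and Vorobeychik~\cite{source} study an analyst who can protect a few observations from such tampering. The analyst, or defender, moves first. An attacker then deletes unprotected edges to make one target pair look as dissimilar as possible. When several attacks do this equally well, the equilibrium concept selects the one that is best for the defender. Theorem~1 of~\cite{source} states that making this selection is NP-hard for nine standard metrics.

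The proof in~\cite{source} begins with a description of optimal attacks taken from~\cite{attack}. It identifies these attacks with bipartitions of a node set, and computes the defender's objective from the size of the cut. This is done for the Common Neighbors metric, and the other eight are left to the reader. For two of them the scores depend on the sizes of the parts, and an additional argument is needed (Section~\ref{sec:compare}).

We replace all of these steps with one observation: if some attack gives \emph{both} players their smallest conceivable costs, then the selected attack must do so too. On a star, such attacks are vertex covers. The argument only asks whether a score is zero, and on that question the nine metrics agree.

The complete proof is in Section~\ref{sec:proof}. Its only outside ingredient is the NP-hardness of vertex cover. Section~\ref{sec:compare} is a supplement, which shows that hardness survives when the attacker's budget is restricted.

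\section{Related Work}

Similarity-based link prediction was studied by Liben-Nowell and Kleinberg~\cite{liben}, and L\"u and Zhou~\cite{survey} survey the metrics in use. Waniek et al.~\cite{waniek} proved that optimally rewiring a network to evade these metrics is NP-complete.

The work closest to ours concerns a lone attacker with \emph{many} target pairs. Zhou et al.~\cite[Theorem~3.3]{attack} reduce vertex cover to that problem by joining a hub to all vertices, adding auxiliary nodes, and asking whether every target score can be made zero. Dey and Medya~\cite[Theorem~8]{dey} use the bare star in a reduction from partial vertex cover. They also isolate the property of local metrics that appears below as~\eqref{eq:zero}. The star encoding and the zero test are thus due to these authors. Neither paper has a defender or a tie-breaking rule. Our contribution is to divide the pairs between two players, so that the encoding applies to an attacker with a \emph{single} target. We use no theorem from either paper.

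The complexity of optimal commitment in general games was studied by Conitzer and Sandholm~\cite{commit}. For the link prediction game, we know of no earlier proof of the tie-breaking theorem other than the one in~\cite{source}.

\section{Similarity-based Link Prediction}

Graphs are simple and undirected. Write $d(u)$ for the degree of $u$, and $N(u,v)$ for the set of common neighbors of two distinct nodes $u$ and $v$. Table~\ref{tab:metrics} recalls the metrics of~\cite{source}.

\begin{table}[tbh]
\renewcommand{\arraystretch}{1.25}
\centering
\caption{The nine local metrics, with $N=N(u,v)$.}
\label{tab:metrics}
\begin{tabular}{l|l}
\hline
Metric & $\Sim(u,v)$\\
\hline
Adamic-Adar (AA) & $\sum_{w\in N}1/\log d(w)$\\
Resource Allocation (RA) & $\sum_{w\in N}1/d(w)$\\
Common Neighbors & $|N|$\\
Jaccard & $|N|/(d(u)+d(v)-|N|)$\\
S\o rensen & $2|N|/(d(u)+d(v))$\\
Salton & $|N|/\sqrt{d(u)d(v)}$\\
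Hub Promoted & $|N|/\min(d(u),d(v))$\\
Hub Depressed & $|N|/\max(d(u),d(v))$\\
Leicht-Holme-Newman & $|N|/(d(u)d(v))$\\
\hline
\end{tabular}
\end{table}

As usual, $0/0$ is read as $0$; we explain after the proof why nothing depends on this convention. Every metric in the table is nonnegative and satisfies
\begin{equation}\label{eq:zero}
\Sim(u,v)=0\iff N(u,v)=\emptyset .
\end{equation}

\section{Robust Link Prediction Model}

We recall the part of the model of~\cite{source} that the theorem concerns.

\subsection{Defense and Attack}

The defender queries a set $Q$ of node pairs of a true graph $\mathcal G$. The edges found form the observed graph $\mathcal G_Q$. A set $S_D\subseteq Q$ of at most $k_D$ queries is protected. An \emph{attack} is a set $S_A$ of at most $k_A$ unprotected edges of $\mathcal G_Q$, and all scores are computed in $\mathcal G_Q-S_A$.

The attacker has one target pair $H_A=(V_1,V_2)$ and minimizes $\Sim(H_A)$. The defender has a set $H_D$ of unqueried pairs and minimizes
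\[
L=\sum_{e\in H_D} l(\Sim(e)\mid\theta,y_e).
\]
Here $\theta$ is a threshold, and $y_e$ is $1$ if $e$ is an edge of $\mathcal G$ and $-1$ if not. The loss $l$ is arbitrary, except that it increases with the score on non-edges and decreases with it on edges. Monotonicity is understood strictly, since a constant loss would make tie-breaking vacuous. We abbreviate $\ell(s)=l(s\mid\theta,-1)$.

\subsection{Stackelberg Game Formulation}

\begin{definition}
A \emph{best response} to $S_D$ is an attack that minimizes $\Sim(H_A)$. It is \emph{favorable} if it minimizes $L$ among all best responses.
\end{definition}

Thus a favorable best response minimizes the pair $(\Sim(H_A),L)$ lexicographically. In a Strong Stackelberg Equilibrium, every attacker type $(H_A,\mathcal G)$ plays a favorable best response, and the defender chooses $S_D$ to minimize the expectation of $L$ under a prior on types.

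\section{Complexity}

\subsection{Hardness of Tie-Breaking}\label{sec:proof}

A \emph{vertex cover} of a graph is a set of vertices that meets every edge. Given a graph and an integer $k$, it is NP-complete to decide whether there is a vertex cover of size at most $k$~\cite{karp}. The following is Theorem~1 of~\cite{source}, with an added restriction on the instances.

\begin{theorem}\label{thm:main}
Fix any metric in Table~\ref{tab:metrics} and any loss as above. It is NP-hard to compute a favorable best response to a given $S_D$. This holds even when $S_D=\emptyset$ and $\mathcal G_Q$ is a star.
\end{theorem}

\begin{proof}
Take a graph $F=(U,E)$ and an integer $k\ge0$. Form $F^+$ by adding an edge on two new vertices $V_1,V_2$. Then $F$ has a vertex cover of size at most $k$ exactly when $F^+$ has one of size at most $k+1$. Let $\mathcal G_Q$ be the star with a new center $c$ whose leaves are the vertices of $F^+$. Let $Q$ be its edge set, and let $\mathcal G$ be this star plus the edge $(V_1,V_2)$. Put
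\[
H_A=(V_1,V_2),\quad H_D=E,\quad S_D=\emptyset,\quad k_A=k+1 .
\]
All pairs in $H_D$ are unqueried non-edges of $\mathcal G$.

An attack detaches an arbitrary set $X$ of at most $k+1$ leaves from $c$. By~\eqref{eq:zero}, a pair of leaves then has score zero if it meets $X$, and a positive score otherwise. Hence
\[
\Sim(H_A)\ge0\quad\text{and}\quad L\ge|E|\,\ell(0),
\]
and both are equalities exactly when $X$ is a vertex cover of $F^+$.

If $F^+$ has a cover of size at most $k+1$, some attack attains both bounds. So does every lexicographic minimizer of $(\Sim(H_A),L)$, and its set $X$ is therefore a cover. If $F^+$ has no such cover, no attack yields one. We can thus decide the vertex cover instance by computing one favorable best response and checking whether its set $X$ covers $F^+$. The construction and the check take polynomial time.
\end{proof}

With one attacker type and $k_D=0$, the attack played in equilibrium is a favorable best response to $\emptyset$. So computing a Strong Stackelberg Equilibrium is NP-hard as well.

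The reduction is the same for every metric and loss, and it evaluates neither. It works for any nonnegative score that satisfies~\eqref{eq:zero}, and for any loss with $\ell(s)>\ell(0)$ when $s>0$. To avoid the expression $0/0$, one can pad as in~\cite{attack} by giving each leaf $k+2$ private observed neighbors. No attack can then isolate a vertex of $F^+$. The only possible common neighbor of two such vertices is still $c$, so the proof is unchanged.

\subsection{Comparison and Restricted Budgets}\label{sec:compare}

Theorem~\ref{thm:main} is now proved, and it does not depend on this subsection.

Given $F=(U,E)$ with $n=|U|$, the reduction in~\cite{source} joins both $V_1$ and $V_2$ to every node of $U$. Call this observed graph $B$. The defender's targets are the non-edges $H_D=E$, nothing is protected, and the budget is $n$. To reach score zero the attacker must delete an edge at every node of $U$. The best responses are therefore the attacks that delete exactly one edge at each such node. Each splits $U$ into the nodes still attached to $V_1$ and those still attached to $V_2$.

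A favorable split need not be a maximum cut. Under RA, a pair inside a part of size $j$ has score $1/j$. Take the strictly increasing loss with $\ell(0)=0$ and $\ell(s)=2^{-1/s^2}$ for $s>0$, and let $F$ be any non-bipartite graph. Putting all of $U$ in one part costs $|E|\,2^{-n^2}$. Any split into two nonempty parts leaves an edge inside a part, and so costs at least
\[
2^{-(n-1)^2}=2^{2n-1}\,2^{-n^2}>|E|\,2^{-n^2}.
\]
The favorable best response thus gives the \emph{empty} cut. The star avoids this difficulty because the sizes of positive scores play no role in it.

The instances of~\cite{source} do have two features that the statement of the theorem does not require. The first is that $k_A=|N(V_1,V_2)|$, which the algorithms of~\cite{source} also assume. We can arrange this for all nine metrics. Use only $U$ as the leaves of the star, join $V_1$ and $V_2$ to $k\ge1$ new nodes by protected edges, and set $k_A=k$. Every attack is then a best response, and a favorable one covers $F$ whenever $k$ vertices suffice.

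The second feature is that the attacker has no deletions to spare. Call an instance \emph{tight} if every best response removes $k_A$ nodes from $N(V_1,V_2)$. Hardness survives this restriction too. The first case below is the reduction of~\cite{source}, and the second treats the two remaining metrics by using protected edges.

\begin{proposition}
For every metric in Table~\ref{tab:metrics} and every loss as above, computing a favorable best response is NP-hard on tight instances.
\end{proposition}

\begin{proof}
For the seven metrics other than AA and RA, use the instance of~\cite{source} described above, which is tight. After a best response, every node of $U$ has degree one. A pair in $E$ therefore has score $1$ if it lies inside a part and $0$ otherwise. A favorable split is thus a maximum cut of $F$, which is NP-hard to find~\cite{gjs}.

For AA put $g(d)=1/\log d$, and for RA put $g(d)=1/d$. Take a vertex cover instance $(F,k)$ with $1\le k\le n-2$; the other values of $k$ are trivial. Use the graph $B$ with the same targets, protect all edges at $V_2$, and set $k_A=k$. Detaching $X\subseteq U$ from $V_1$ gives $\Sim(H_A)=(n-|X|)\,g(2)$. So the best responses are exactly the attacks with $|X|=k$, and the instance is tight. After such an attack, a pair in $E$ has score $g(n)$ if it meets $X$, and $g(n)+g(n-k)$ otherwise. A favorable $X$ thus leaves as few edges of $F$ uncovered as possible, and it is a vertex cover whenever one of size at most $k$ exists.
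\end{proof}

\section{Conclusion}

Favorable tie-breaking in the game of Zhou, Michalak and Vorobeychik is already hard on a star, where satisfying both players completely means finding a vertex cover. This gives one short proof for all nine local metrics and all strictly increasing losses. The only property of a metric that it uses is that a score is positive when there is a common neighbor and zero when there is none.

\end{document}
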